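\documentclass[preprint,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{\large On the Convergence of a Cutting-Plane Method for
Semidefinite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bertsimas and Cory-Wright's convergence theorem
for a semidefinite cutting-plane method. In place of packing balls around
the iterates, we sum one inequality: each cut at an $\epsilon$-infeasible
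point removes half a ball from a neighborhood of the current relaxation.
This proves the theorem with its stated constant, which the original
packing argument does not justify, and lowers the exponent from $n^2$ to
$n(n+1)/2$ at the cost of a factor of two.
\end{abstract}

\begin{keyword}
Semidefinite optimization \sep Kelley's method \sep Iteration complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Our subject is the number of cuts needed to solve a semidefinite
optimization problem (SDO)
\begin{equation}\label{sdo}
\begin{aligned}
v^*:=\min_{\X\in S^n}\quad & \langle \bm{C},\X\rangle\\
\text{s.t.}\quad & \langle \bm{A}_i,\X\rangle=b_i,\ \forall i\in[m],
\quad \X\succeq\bm{0}
\end{aligned}
\end{equation}
by outer approximation. The approach goes back to Kelley \cite{kelley},
and Krishnan and Mitchell \cite{krishnan} developed it for SDOs. Bertsimas
and Cory-Wright \cite{bcw} start it from the second-order cone (SOC)
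relaxation of Kim and Kojima \cite{kim}. Their main theorem
\cite[Theorem 1]{bcw} states that, with a trace bound $T$ and
$L$-Lipschitz cuts, $(LT/\epsilon+1)^{n^2}$ iterations suffice to find an
optimal and $\epsilon$-feasible matrix, and that all limit points of the
iterates solve Problem \eqref{sdo}.

Their proof, which they credit to Mutapcic and Boyd
\cite[Section 5.2]{mutapcic}, is a packing argument. It shows that the
iterates are pairwise far apart, surrounds them by balls, and counts how
many disjoint balls fit in a larger one. Lan \cite[Proposition 1]{lan}
uses the same separation for Kelley's method in the $\ell_\infty$ norm.
More recently, Sasaki, Demassey and Sessa \cite[Section 5.2]{sasaki}
extended the argument of \cite{bcw} to other cuts and initial relaxations.

The packing in \cite{bcw} does not, however, give the stated constant.
The iterates are more than $\epsilon/L$ apart, so balls of radius
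$\epsilon/(2L)$ around them are disjoint, but the count uses balls of
radius $\epsilon/L$. These can overlap, as we show in
Section \ref{ssec:compare}.

\subsection{Our Contributions}
We prove the theorem without a packing. Consider the set of matrices
within distance $\epsilon/L$ of the current relaxation. Before a cut, this
set contains a ball around the iterate. After the cut, it misses the
center of that ball and so, being convex, it misses half of the ball.
Summing the lost volume bounds the number of iterations.

This is still a volume argument. It is simpler in that it examines a
single iteration, and has no pairs of iterates to separate and no family
of sets to prove disjoint. It also covers the whole theorem: the stated
constant follows from it, and so does the claim about limit points, for
which \cite{bcw} gives no explicit argument. We use no result from
\cite{bcw} or from the other works cited.

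The ingredients have a history. Volume measures progress in the
center-of-gravity method of Levin \cite{levin} and Newman \cite{newman},
and Liu, Paes Leme and Schneider \cite{liu} use the volume of a
neighborhood of a convex set as a potential in contextual search.
Separation from a convex hull, as opposed to pairwise separation, is
studied by Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{amst}.
Our contribution is the half-ball estimate for Kelley's method, whose
iterates need not be central in any sense.

\subsection{Structure}
The note has two further sections:
\begin{itemize}
\item Section \ref{sec:setup} recalls the relaxation and the cuts.
\item Section \ref{sec:main} states the method and proves the theorem. It
then compares the proof with the packing argument, and records a sharper
rate.
\end{itemize}

\subsection{Notation}
The space $S^n$ of symmetric $n\times n$ matrices carries the trace inner
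product and the Frobenius norm $\Vert\cdot\Vert_F$, and has dimension
$d:=n(n+1)/2$. Its closed unit ball is $\cB$. We scale Lebesgue measure on
$S^n$ so that $\vol(r\cB)=r^d$. Sums of sets are Minkowski sums. As usual,
$[n]=\{1,\ldots,n\}$, $\mathbb{I}$ is the identity matrix and
$\mathbf{e}$ is the all-ones vector.

\section{An Outer Approximation of the Semidefinite Cone}\label{sec:setup}
This section fixes the setting, which is that of \cite{bcw}.

\subsection{A Second-Order Cone Relaxation}
The initial relaxation replaces $\X\succeq\bm{0}$ in Problem \eqref{sdo}
by the SOC-representable constraints
\begin{equation}\label{minors}
X_{i,i}\geq 0,\quad X_{i,j}^2\leq X_{i,i}X_{j,j},\quad\forall i,j\in[n].
\end{equation}
We write $\cK_1$ for its feasible region. We allow $\cK_1$ to include
further closed convex constraints which are valid for Problem
\eqref{sdo}, such as a bound on the trace. When $n\leq2$, the constraints
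\eqref{minors} are equivalent to $\X\succeq\bm{0}$. For every $n$, summing
them over $i$ and $j$, as in \cite{bcw}, gives
\begin{equation}\label{frob}
\Vert\X\Vert_F\leq\tr(\X),\quad\forall\X\in\cK_1.
\end{equation}

\subsection{Two Families of Cuts}
Cuts are drawn from a family of linear functions $f(\cdot,\Y)$, indexed by
$\Y\in\cY$, such that
\begin{equation}\label{describe}
\X\succeq\bm{0}\iff f(\X,\Y)\leq0,\quad\forall\Y\in\cY.
\end{equation}
We let $L>0$ be any constant for which
\begin{equation}\label{lip}
|f(\X,\Y)-f(\X',\Y)|\leq L\Vert\X-\X'\Vert_F
\end{equation}
whenever $\X,\X'\in\cK_1$ and $\Y\in\cY$. Our proof applies to every such
family. The two in \cite{bcw} are:
\begin{itemize}
\item \emph{Trailing eigenvalue cuts}, where
$f(\X,\Y)=-\langle\X,\Y\rangle$ and
$\cY=\{\Y\succeq\bm{0}:\tr(\Y)\leq1\}$. The largest violation is
$\max\{0,-\lambda_{\min}(\X)\}$, and any $L\geq1$ is valid.
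\item \emph{Nuclear norm cuts}, where
$f(\X,\Y)=\langle\X,\Y-\mathbb{I}\rangle$ and
$\cY=\{\Y:\bm{0}\preceq\Y\preceq\mathbb{I}\}$. The largest violation is
$\sum_i\max\{0,-\lambda_i(\X)\}$, and any $L\geq\sqrt{n}$ is valid.
\end{itemize}

\section{A Direct Convergence Analysis}\label{sec:main}
We first state the method and prove the theorem. The two subsections which
follow are not needed for the proof.

\subsection{The Cutting-Plane Method}
Call $\X\in\cK_1$ \emph{$\epsilon$-feasible} if $f(\X,\Y)\leq\epsilon$ for
all $\Y\in\cY$. Following the usage of \cite{bcw}, call it \emph{optimal}
if $\langle\bm{C},\X\rangle\leq v^*$, where $v^*=+\infty$ if Problem
\eqref{sdo} is infeasible. Algorithm \ref{alg} looks for such a matrix by
repeatedly adding a most violated cut.

\begin{algorithm}
\caption{The cutting-plane method of \cite{bcw}}\label{alg}
\begin{algorithmic}
\REQUIRE Tolerance $\epsilon>0$
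\FOR{$t=1,2,\ldots$}
\STATE If $\cK_t=\emptyset$, stop and report infeasibility.
\STATE Choose $\X^t\in\arg\min_{\X\in\cK_t}\langle\bm{C},\X\rangle$.
\STATE Choose $\Y^t\in\arg\max_{\Y\in\cY}f(\X^t,\Y)$.
\STATE Set $\cK_{t+1}=\{\X\in\cK_t:f(\X,\Y^t)\leq0\}$.
\STATE If $f(\X^t,\Y^t)\leq\epsilon$, stop and return $\X^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the sequence $\{\X^t\}$ we mean the iterates obtained when the last
line of the loop is omitted. This sequence does not depend on $\epsilon$.
The remaining hypothesis is the trace bound:

\begin{assumption}\label{ass}
There is a $T>0$ such that $\tr(\X)\leq T$ for all $\X\in\cK_1$.
\end{assumption}

The following statement contains \cite[Theorem 1]{bcw}:

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let each $\Y^t$ be an exact maximizer.
Then the number $N$ of iterates in $\{\X^t\}$ which are not
$\epsilon$-feasible satisfies
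\[
N\leq2\left(\frac{LT}{\epsilon}+1\right)^{d}
\quad\text{and}\quad
N<\left(\frac{LT}{\epsilon}+1\right)^{n^2}.
\]
Hence, Algorithm \ref{alg} stops within $t$ iterations for every integer
$t\geq(LT/\epsilon+1)^{n^2}$. Any matrix it returns is optimal and
$\epsilon$-feasible, and it returns one if Problem \eqref{sdo} is
feasible. Finally, every limit point of $\{\X^t\}$ solves Problem
\eqref{sdo}.
\end{theorem}

\begin{remark}
In \cite{bcw}, the trace bound is stated on a convex set containing the
feasible solutions of Problem \eqref{sdo}, and is then applied to the
iterates. Assumption \ref{ass} makes this use explicit: the relaxation
must imply or impose the bound. The theorem is false otherwise. To see
this, let $\bm{M}=2\mathbb{I}-\mathbf{e}\mathbf{e}^\top\in S^3$, which has
eigenvalues $-1,2,2$. Take $\bm{C}=\bm{0}$, and let the equalities confine
$\X$ to the block matrices $\mathrm{Diag}(s_1\bm{M},s_2\bm{M})$. Only
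$\bm{0}$ is feasible, so $T$ could be taken small enough to make the
iteration bound less than $2$. Yet trailing eigenvalue cuts permit
$\X^1=\mathrm{Diag}(\bm{M},\bm{0})$ and
$\X^2=\mathrm{Diag}(\bm{0},\bm{M})$, each with violation $1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Put $r=\epsilon/L$ and $\cU_t=\cK_t+r\cB$. These sets are compact, convex
and decreasing in $t$, and by \eqref{frob} they lie in $(T+r)\cB$.
Suppose that $\X^t$ is not $\epsilon$-feasible. Then $f(\cdot,\Y^t)$
exceeds $\epsilon$ at $\X^t$ and is nonpositive on $\cK_{t+1}$, so
$\X^t\notin\cU_{t+1}$ by \eqref{lip}. For each $\bm{W}\in r\cB$, both
points $\X^t\pm\bm{W}$ lie in $\cU_t$, but at most one lies in the convex
set $\cU_{t+1}$. Thus, at least half of the ball $\X^t+r\cB$ is lost:
\begin{equation}\label{drop}
\vol(\cU_t)-\vol(\cU_{t+1})\geq\tfrac12 r^d.
\end{equation}
Summing gives $\frac12Nr^d\leq(T+r)^d$, which is the first bound.

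The second bound is trivial if $N\leq1$. If $N\geq2$, the first iterate
counted by $N$ is not positive semidefinite, so $n\geq3$. It is also more
than $r$ away from the next iterate, so $2T>r$. Therefore
$(T/r+1)^{n^2-d}>(3/2)^3>2$, and the first bound implies the second.

Each $\cK_t$ contains the feasible region of Problem \eqref{sdo}. Hence,
$\cK_t$ is nonempty if that problem is feasible, and every iterate and
every limit point is optimal. As $N$ is finite for every $\epsilon>0$, a
limit point $\bar{\X}\in\cK_1$ satisfies $f(\bar{\X},\Y)\leq0$ for all
$\Y\in\cY$. By \eqref{describe} it is feasible, and so it solves Problem
\eqref{sdo}.
\end{proof}

\subsection{A Comparison With the Packing Argument}\label{ssec:compare}
The balls which \cite{bcw} treats as disjoint can overlap in an actual
run. Take $n=8$, $\bm{C}=\bm{0}$, the single equality $\tr(\X)=1$, and
trailing eigenvalue cuts, with $L=T=1$. For orthogonal
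$\bm{u},\bm{w}\in\{\pm1\}^8$, the matrices
\[
\X^1=\tfrac18(2\mathbb{I}-\bm{u}\bm{u}^\top),\qquad
\X^2=\tfrac18(2\mathbb{I}-\bm{w}\bm{w}^\top)
\]
lie in $\cK_1$ and have smallest eigenvalue $-3/4$, and $\X^2$ satisfies
the first cut $\bm{u}^\top\X\bm{u}\geq0$. For $\epsilon=0.72$, neither is
$\epsilon$-feasible, but $\Vert\X^1-\X^2\Vert_F=\sqrt2<2\epsilon/L$.

The standard repair is to halve the radius. With $R=LT/\epsilon$, this
gives $(2R+1)^{n^2}$, or $(2R+1)^d$ if one works in $S^n$. The latter
implies the stated bound when $n\geq2$ and $R$ is large, but not for all
parameters: at $n=3$ and $R=1$ it is $729$, whereas the stated bound is
$512$. Halving the radius of a ball divides its volume by $2^d$, while
keeping half of the ball, as in \eqref{drop}, divides it by $2$. At the
same parameters, Theorem \ref{main} gives $128$.

\subsection{A Sharper Rate}
Running our proof with a wider neighborhood nearly halves the exponent
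again. Square-root gains of this kind are classical in polyhedral
approximation \cite{dudley,bronshtein}, and are known for adaptive schemes
whose steps are chosen according to the Hausdorff distance
\cite{kamenev,ararat}. For Algorithm \ref{alg} we obtain:

\begin{proposition}
In the setting of Theorem \ref{main}, if $\epsilon\leq LT$ then
$N\leq(4LT/\epsilon)^{(d+1)/2}$.
\end{proposition}

\begin{proof}
Put $\delta=\epsilon/(LT)\leq1$, and now let
$\cU_t=\cK_t+T\cB\subseteq2T\cB$. If $\X^t$ is not $\epsilon$-feasible,
its distance from $\cK_{t+1}$ exceeds $\delta T$, as before. Hence, some
$\bm{E}\in S^n$ of unit norm satisfies
$\langle\bm{E},\X-\X^t\rangle<(1-\delta)T$ for all $\X\in\cU_{t+1}$.
Consider the half-ellipsoid of points
\[
\X^t+T\left((1-\delta+\delta a)\bm{E}+\sqrt{\delta}\,\bm{W}\right),
\]
where $a\geq0$, $\bm{W}\perp\bm{E}$ and $a^2+\Vert\bm{W}\Vert_F^2\leq1$.
It misses $\cU_{t+1}$. It lies in $\X^t+T\cB\subseteq\cU_t$, since
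convexity of the square gives
$(1-\delta+\delta a)^2\leq1-\delta+\delta a^2$. Its volume is
$\frac12T^d\delta^{(d+1)/2}$, so summing yields
$\frac12NT^d\delta^{(d+1)/2}\leq(2T)^d$.
\end{proof}

\end{document}
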